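# Exact Exponents and Phase Transitions for User-Level Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under user-level local differential privacy, $n$ users cannot estimate a parameter arbitrarily well, however large the number $T$ of observations each of them holds. Kent, Berrett and Yu bounded the limiting risk in terms of metric entropy. In parametric problems their upper and lower bounds differ by a factor exponential in $n$.

We give general bounds governed by an explicit function $E_\alpha$ of the privacy level $\alpha$. For $d$-dimensional mean estimation with any $d$ and any $\alpha\le1$, the minimax risk is $\exp[-\min\{\log T,\,nE_\alpha(2/d)\}+o(n)]$, uniformly in $T$. This determines both the limiting exponent and the location of the phase transition. For non-parametric classes we obtain the limiting risk with its exact constant.

There is a second transition, in the privacy level. For large $d$, the exponent equals $E_\alpha(2/d)$ when $\alpha\le(1-\varepsilon)d^2\log(d)/4$, and is strictly smaller when $\alpha\ge(1+\varepsilon)d^2\log(d)/4$.

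## 1 Introduction

In the local model of differential privacy, individuals randomise their data before a statistician sees them (Dwork et al., 2006; Duchi et al., 2018). The user-level version of the model lets each individual hold a whole sample, all of which must be protected by one privacy budget. It has been studied for means, convex optimisation and discrete distributions (Girgis et al., 2022; Bassily and Sun, 2023; Acharya et al., 2023; Zhao et al., 2024), and with unequal sample sizes (Pla et al., 2024).

The work closest to ours is Kent, Berrett and Yu (2024), hereafter KBY. Their Theorem 1 bounds the risk that remains when every user knows the parameter exactly, for an arbitrary metric space and loss. They go on to show that the risk of mean estimation stops improving once $\log T$ is of order $n\alpha^2/d$. The constants in these results sit in exponents, so neither the limiting risk nor the critical value of $T$ is determined up to sub-exponential factors. To our knowledge, no later work has determined them.

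Our methods draw on information theory. The function $E_\alpha$ is the function of Gallager (1965), optimised over private channels. For sending a parameter through a fixed channel without feedback, Merhav (2014) proves a converse in terms of Gallager's function, with a gap to achievability for every finite moment; see also Chung et al. (2018). Sahai (2008) studies a related fixed-delay problem with feedback. Two recent preprints treat decoding errors for finite channels with feedback (arXiv:2612.28071) and optimal private channels for finitely many hypotheses (arXiv:2612.28090). In our problem the channel may change with every user, errors are weighted by their size, and for finite $T$ the users disagree about the value being sent.

### 1.1 General Setup

User $i\in[n]$ holds $T$ independent observations from $P\in\mathcal P$, independently of the other users. Having seen $Z^{(1)},\dots,Z^{(i-1)}$, the user publishes $Z^{(i)}$. The mechanism is *$\alpha$-LDP* if replacing the user's entire sample changes the conditional probability of any event for $Z^{(i)}$ by a factor of at most $e^\alpha$. Public randomness is available, since the first user can publish it.

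Let $(\Theta,\rho)$, where $\Theta=\theta(\mathcal P)$, be a totally bounded metric space with at least two points. For non-decreasing $\Phi$ with $\Phi(0)=0$, define
$$\mathcal R_{n,T,\alpha}=\inf_{Q,\hat\theta}\ \sup_{P\in\mathcal P}\ \mathbb E\,\Phi\{\rho(\hat\theta,\theta(P))\},$$
where $Q$ ranges over $\alpha$-LDP mechanisms and $\hat\theta$ over $\Theta$-valued estimators. When $T=\infty$, each user holds $\theta(P)$ itself.

### 1.2 Contributions

- In Section 2 we sharpen both sides of Theorem 1 of KBY. The new bounds give exact exponents for finite-dimensional spaces and exact constants for non-parametric classes.
- In Section 3 we treat mean estimation for all $T$ and locate the phase transition. The procedure there tolerates disagreement among users at no cost in the exponent.
- In the same section we find, asymptotically in $d$, the privacy level at which $E_\alpha(2/d)$ ceases to be attainable.

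All proofs are in the appendices.

### 1.3 Notation

Let $N(\Delta)$ be the least number of closed $\Delta$-balls with centres in $\Theta$ that cover $\Theta$. Take $n\ge2$ and put $r_n=n^{3/4}\log n$. For $s>0$ and $u\in[0,1]$, write
$$\lambda=\frac1{1+s},\quad \mu=\frac s{1+s},\quad t=\lambda\alpha,\quad a_x=e^{\alpha x}-1,\quad \Lambda_u(x)=\log(1+ua_x).$$
Constants $C$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on fixed parameters such as $\alpha,s,d,\varepsilon$. They never depend on $n$ or $T$.

## 2 Infinite Observations per User: $T=\infty$

Let $\psi(x)=\log\{\sinh(x/2)/(x/2)\}$, with $\psi(0)=0$, and define
$$E_\alpha(s)=(1+s)\psi(\alpha)-\psi\Big(\frac{\alpha}{1+s}\Big)-s\,\psi\Big(\frac{s\alpha}{1+s}\Big),\qquad s\ge0.\tag{1}$$
This function is concave and increasing (Lemma 8). We also use
$$C_\alpha=E_\alpha'(0)=\frac{\alpha}{e^\alpha-1}-1-\log\frac{\alpha}{e^\alpha-1},\qquad E_\alpha^*(R)=\sup_{s\ge0}\{E_\alpha(s)-sR\}.$$
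As $\alpha\to0$, we have $C_\alpha\sim\alpha^2/8$ and $E_\alpha(s)\sim s\alpha^2/\{8(1+s)\}$.

**Example 1.** Take $\Theta=[-1,1]$, squared loss and $\alpha\le1$. Theorem 1 and Example 1 of KBY place the exponent of $\mathcal R_{n,\infty,\alpha}$ between $\alpha^2/30$ and $12\alpha^2$. We show that it equals $E_\alpha(2)=\alpha^2/12+O(\alpha^4)$.

### 2.1 General Minimax Rates

Fix $\varepsilon\in(0,1)$, and let $s_\varepsilon\in(0,1/4]$ be the constant of Lemma 9, which depends only on $\varepsilon$. We call $(\alpha,s)$ *admissible* in either of two cases:

- **(A)** $0<\alpha\le1$ and $0<s\le2$;
- **(B)** $0<s\le s_\varepsilon$ and $1<\alpha\le(1-\varepsilon)s^{-2}\log(1/s)$.

**Theorem 1 (General infinite-$T$ bounds).** *Let $\alpha>0$.*

*(i) Let $\Delta>0$ be such that $R=n^{-1}[\log\{N(2\Delta)/2\}-\alpha\sqrt n]$ is positive. For every $T\le\infty$, every $\alpha$-LDP mechanism and every estimator,*
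$$\sup_{P}\mathbb P\{\rho(\hat\theta,\theta)>\Delta\}\ge\tfrac15\exp\{-nE^*_\alpha(R)-\alpha\sqrt n\}.\tag{2}$$
*If $R\ge C_\alpha$, the left-hand side is at least $1/3$.*

*(ii) Let $T=\infty$, $0<s\le1$ and $\Delta>0$. Some non-interactive $\alpha$-LDP procedure satisfies*
$$\sup_\theta\mathbb P\{\rho(\hat\theta,\theta)>\Delta\}\le N(\Delta)^se^{-nE_\alpha(s)}.\tag{3}$$

*(iii) Let $T=\infty$ and let $(\alpha,s)$ be admissible. A single $\alpha$-LDP procedure satisfies*
$$\sup_\theta\mathbb P\{\rho(\hat\theta,\theta)>8\Delta\}\le N(\Delta)^se^{-nE_\alpha(s)+Cr_n}\quad\text{for all }\Delta>0,\tag{4}$$
*where $C$ does not depend on $\Theta$ or $\Delta$.*

Multiplying (2) by $\Phi(\Delta)$ gives a lower bound on $\mathcal R_{n,T,\alpha}$. Summing (4) over dyadic scales gives, for every $\Delta>0$,
$$\mathcal R_{n,\infty,\alpha}\le\Phi(8\Delta)+e^{-nE_\alpha(s)+Cr_n}\sum_{k\ge0:\,2^{k+3}\Delta<\operatorname{diam}\Theta}\Phi(2^{k+4}\Delta)\,N(2^k\Delta)^s.\tag{5}$$
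The corresponding bound in KBY is $\Phi(\Delta)+\Phi(\operatorname{diam}\Theta)N(\Delta)e^{-n\min\{\alpha,\alpha^2\}/20}$. It multiplies the largest loss by the covering number of the finest scale. In (5), each loss is multiplied by the covering number of its own scale.

### 2.2 Application of Theorem 1

Take $\Phi(x)=x^r$ with $r>0$.

**Corollary 2 (Finite-dimensional spaces).** *Suppose that $\log N(\Delta)/\log(1/\Delta)\to D\in(0,\infty)$ as $\Delta\to0$, and that $(\alpha,r/D)$ is admissible. Then*
$$\lim_{n\to\infty}-n^{-1}\log\mathcal R_{n,\infty,\alpha}=E_\alpha(r/D).$$

**Corollary 3 (Non-parametric classes).** *Suppose that $\log N(\Delta)\sim A\Delta^{-1/\beta}$ as $\Delta\to0$, where $A,\beta>0$. Then, for every $\alpha>0$,*
$$\mathcal R_{n,\infty,\alpha}=\{1+o(1)\}\Big(\frac{A}{nC_\alpha}\Big)^{r\beta}.$$

### 2.3 Discussion

Table 1 compares the results for squared loss on a $d$-dimensional ball.

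| Source | Exponent achieved | Upper limit on the exponent |
|---|---|---|
| KBY, Theorem 1, optimised over $\Delta$ | $\alpha^2/\{10(d+2)\}$ | $24\alpha^2/d$ |
| Corollary 2 | $E_\alpha(2/d)$ | $E_\alpha(2/d)$ |

*Table 1: Exponents for $\alpha\le1$. As $\alpha\to0$, $E_\alpha(2/d)\sim\alpha^2/\{4(d+2)\}$.*

The gain does not come from tracking constants alone. For $d=1$ and small $\alpha$, the single-scale bound (3) yields an exponent of about $\alpha^2/24$, which is half the optimum. The remaining factor comes from part (iii).

## 3 Mean Estimation

Let $\mathcal P$ be the class of all distributions on the unit $\ell_\infty$-ball of $\mathbb R^d$, or the class of all distributions on the unit $\ell_2$-ball. Let $\theta(P)$ be the mean and use squared $\ell_2$-loss. The following results hold for both classes.

**Theorem 4.** *Let $(\alpha,2/d)$ be admissible, as it is for every $d$ when $\alpha\le1$. For all $n\ge2$ and $T\in\mathbb N\cup\{\infty\}$,*
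$$\big|\log\mathcal R_{n,T,\alpha}+\min\{\log T,\ nE_\alpha(2/d)\}\big|\le Cr_n.\tag{6}$$
*Moreover, for fixed $\zeta\in(0,1)$, uniformly over $\log T\le(1-\zeta)nE_\alpha(2/d)$,*
$$\frac1{nT}\lesssim\mathcal R_{n,T,\alpha}\lesssim\frac{\log n}{nT}.\tag{7}$$

The phase transition is therefore at $\log T=\{1+o(1)\}nE_\alpha(2/d)$. Below it, the risk is within a factor $O(\log n)$ of the risk with $nT$ item-level users. Above it, further observations do not change the exponent.

Some restriction on $\alpha$ is necessary, and the one in (B) is asymptotically sharp.

**Theorem 5.** *For each $\varepsilon\in(0,1)$ there is $d_\varepsilon$ such that, for $d\ge d_\varepsilon$:*

*(i) if $\alpha\le(1-\varepsilon)d^2\log(d)/4$, then $\lim_n-n^{-1}\log\mathcal R_{n,\infty,\alpha}=E_\alpha(2/d)$;*

*(ii) if $\alpha\ge(1+\varepsilon)d^2\log(d)/4$, then $\limsup_n-n^{-1}\log\mathcal R_{n,\infty,\alpha}<E_\alpha(2/d)$.*

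*The conclusion of (ii) also holds for every fixed $d\ge1$ once $\alpha$ is large enough.*

### 3.1 Estimation Procedure

Theorem 1(iii) and the upper bounds of this section rest on the following result.

**Proposition 6.** *Let $(\alpha,s)$ be admissible, $d\in\mathbb N$, $\eta\ge0$ and $\tau=54n^3e^{\alpha\sqrt n}\eta$. There is an $\alpha$-LDP procedure with output $\hat\theta\in[0,1]^d$ that has the following property. If $\theta\in[0,1]^d$ and each user $i$ holds a point $y_i$ with $\|y_i-\theta\|_\infty\le\eta$, then*
$$\mathbb E\big[\|\hat\theta-\theta\|_\infty^{sd}\,\mathbf 1\{\|\hat\theta-\theta\|_\infty>\tau\}\big]\le e^{-nE_\alpha(s)+Cr_n}.$$

The claim is trivial if $\tau\ge1$, so assume $\tau<1$. The procedure keeps a short list of candidate cubes. Each user either helps to shrink a dominant candidate or helps to decide between two groups of candidates.

Several ingredients are borrowed. Shrinking adapts the scheme of Horstein (1963), with a tilted posterior as in Zigangirov (1970). Testing between groups follows Berlekamp (1964). While one candidate is shrunk, the others share an alarm signal, as in unequal error protection (Borade et al., 2009). The two objectives are balanced in the manner of Blackwell (1956).

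**Set queries.** Suppose each user has a label. A seed $z$ with law $M$ determines a set $A(z)$ of labels, and every label lies in $A(z)$ with the same probability $u$. A user with label $y$ publishes a seed drawn from the density
$$e^{\alpha\mathbf 1\{y\in A(z)\}}/(1+ua_1)\tag{8}$$
with respect to $M$. This is $\alpha$-LDP, however the label is computed. It is a staircase mechanism in the sense of Kairouz et al. (2016).

**Parameters.** Let $p=\{1/a_\lambda-(1+s)/a_1\}/s$, which lies in $(0,1/2]$ by Lemma 8. Set
$$b=\lfloor\sqrt n\rfloor,\qquad J=\lfloor n/b\rfloor,\qquad \xi=n^{-1/4},\qquad \omega=3n\eta.$$
In case (A), put $\nu=1/2$ and $\gamma_0=1/4$. In case (B), put $K=\lceil2/\varepsilon\rceil$, $\nu=s(1+1/K)$ and $\gamma_0=s$.

**Candidates.** A candidate $v$ carries a half-open cube $B_v$ and three positive numbers $f_v,V_v,h_v$. The height $f_v$ bounds a likelihood, the score $V_v$ controls errors within the cube, and $h_v$ bounds the shrinkage so far.

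Each pair of distinct candidates carries a further number $h_{vv'}$. The pair's score, which controls confusion between its members, is
$$W_{vv'}=\frac{(V_vh_v\wedge V_{v'}h_{v'})^{1-\nu}\,(V_vh_v\vee V_{v'}h_{v'})^{\nu}}{h_{vv'}}.\tag{9}$$
The member with the larger product $Vh$ is called *heavier*, with ties broken arbitrarily.

After $j$ blocks of users, a candidate is *active* if its side length is at least $\omega(e^{\alpha b}+2j)$. Write $S$ for the largest $V_v$ among active candidates, and $W$ for the largest pair score.

Define $\iota_v:B_v\to[0,1)$ by rescaling $B_v$ to $[0,1)^d$ and interleaving the binary digits of the co-ordinates. Each dyadic interval of length $2^{-dl}$ then corresponds to a dyadic sub-cube of level $l$. We regard $[0,1)$ as a circle.

**Algorithm 1.** Publish $U\sim\mathrm{Unif}[0,1]^d$. Start with two candidates, both with cube $[-1,3)^d$ and with $f_v=V_v=h_v=h_{vv'}=1$. For $j=0,\dots,J-1$, process $b$ new users as follows.

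1. *Labels.* User $i$ rounds $y_i+U$ to the nearest point $x$ of the grid $3\eta j(1,\dots,1)+\omega\mathbb Z^d$, with no rounding if $\eta=0$. The label is $(v,\iota_v(x))$, where $v$ has the greatest height among the candidates containing $x$. Ties are broken by a fixed rule, and a fixed label is used if no cube contains $x$.

2. *Queries.* For each candidate, initialise $m_v=1$, $k_v=0$ and the density $g_v\equiv1$ on the circle. Before each user, compute the probability vector $(w_v)$ defined below.

   - *Test.* If $\max_vw_v\le1-\gamma_0$, divide the candidates into groups $G_0,G_1$, each of weight at least $\gamma_0$. The seed is $\sigma\sim\mathrm{Ber}(1/2)$, and $A$ consists of all labels of candidates in $G_\sigma$. Multiply each $m_v$ by $2e^{\alpha\mathbf 1\{v\in G_\sigma\}}/(1+e^\alpha)$.
   - *Refine.* Otherwise there is a leader $v$ with $\gamma:=1-w_v<\gamma_0$. Put $\delta=\gamma/(1-\gamma)$ in case (A) and $\delta=0$ in case (B). The seed consists of independent $\sigma\sim\mathrm{Ber}(p)$ and $Y\sim g_v$. Let $I$ be the half-open arc that starts at $Y$ and has $g_v$-mass $u_\sigma=p-\delta(\sigma-p)$. The set $A$ consists of $\{v\}\times I$ and, if $\sigma=1$, all labels of the other candidates. Increase $k_v$ by one and update
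   $$g_v\leftarrow\frac{g_v\,e^{t\mathbf 1_I}}{1+u_\sigma a_\lambda},\qquad m_v\leftarrow m_v\frac{(1+u_\sigma a_\lambda)^{1+s}}{1+pa_1},\qquad m_{v'}\leftarrow m_{v'}\frac{e^{\alpha\sigma}}{1+pa_1}\quad(v'\ne v).$$

3. *Splitting.* Put $H_v=\max g_v$ in case (A) and $H_v=e^{tk_v}$ in case (B). Cut the circle of $v$ at the endpoints of its $k_v$ arcs, leaving it whole if $k_v=0$. For a piece on which $g_v=c$, choose $l\ge0$ with $2^{dl}\le c\vee1<2^{d(l+1)}$. Each dyadic interval of length $2^{-dl}$ that meets the piece yields a child of $v$. The child's cube is the corresponding sub-cube, extended by $\omega$ at every face, and its numbers are
$$f=f_vm_vc^{1+s},\qquad V=V_vm_v,\qquad h=h_vH_v^s.$$
Two children of $v$ receive the pair number $h_vH_v^s$. Children of distinct parents inherit the parents' pair number. The children form the new list.

Finally, let $\hat x$ be the centre of a candidate $\hat v$ maximising $V_vh_v$. Return the projection of $\hat x-U$ onto $[0,1]^d$.

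**Weights.** The *single terms* are the numbers $V_vm_v$ for active $v$. The *pair terms* are given by (9) with each $V_v$ replaced by $V_vm_v$ and, in case (B) only, each $h_v$ replaced by $h_ve^{\mu\alpha k_v}$. We place a probability distribution on the terms.

- In case (A), fix $q=\min[1,\max\{0,n^{-3/4}\log(W/S)\}]$ at the start of the block. Single terms share mass $1-q$ and pair terms share mass $q$. Within each group, mass is proportional to the $\xi$-th power of the term.
- In case (B), mass is proportional to the $\xi$-th power of the term, with an extra factor $K$ for pair terms.

A single term passes its mass to its candidate. A pair term passes a fraction $\nu$ to its currently heavier member and the rest to the other. The total received by $v$ is $w_v$.

### 3.2 Discussion

The threshold in Theorem 5 is not caused by the difficulty of testing two fixed points. That problem has exponent about $\alpha/2$ for large $\alpha$, whereas $E_\alpha(2/d)$ is about $2\alpha/d$. The obstruction is that a transcript which locates $\theta$ very precisely is, by privacy, also fairly likely under a distant parameter. If such a transcript continues for most of the users, too few remain to correct it.

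## 4 Conclusions

We have determined the limiting exponent and the phase transition for mean estimation throughout the range $\alpha\le1$. In high dimension, the same formula holds up to an asymptotically sharp privacy threshold.

Three questions remain. We do not know the exponent above that threshold, or the location of the threshold for small $d$. We also have not optimised the remainder $r_n$, so the matching statements concern fixed $\alpha$ and $d$ as $n\to\infty$.

# Appendices

Appendix A proves the results of Section 2. Appendices B and C prove the upper and lower bounds of Section 3. Appendix D contains the calculations used throughout. We write $E=E_\alpha(s)$ when $s$ is fixed.

## A Proofs of Results in Section 2

The lower bounds use a change of measure in the style of Haroutunian (1977). It applies because every private channel is a post-processing of a set query.

**Lemma 7.** *Fix an $\alpha$-LDP mechanism, $R>0$, a finite set $\Theta_0\subseteq\Theta$, and one distribution in $\mathcal P$ for each $\theta\in\Theta_0$. The messages can be augmented so that the following holds, where $P_\theta$ is the law of the augmented transcript. There are laws $P_0$ and $\tilde P_\theta$ whose one-step conditional distributions satisfy, given any history,*
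$$D_{\rm KL}(P_\theta\|P_0)\le C_\alpha,\qquad D_{\rm KL}(\tilde P_\theta\|P_0)\le R,\qquad D_{\rm KL}(\tilde P_\theta\|P_\theta)\le E_\alpha^*(R).$$
*For each of these three pairs, consider the log-likelihood ratio accumulated over $k\le n$ consecutive steps. Under the first law of the pair, it exceeds $k$ times the displayed bound by more than $x\alpha\sqrt n$ with probability at most $e^{-2x^2}$, for every $x>0$.*

*Proof.* Fix a history, and let $q_\theta$ be the density of the next message after integrating out the data. Put $q_*=\min_\theta q_\theta$. Privacy gives $q_\theta=q_*(1+a_1\pi_\theta)$ for a function $\pi_\theta$ with values in $[0,1]$.

Let $M$ be the probability measure with density proportional to $q_*$. Each $q_\theta$ integrates to one, so $u=\mathbb E_M\pi_\theta$ does not depend on $\theta$. Under $P_0$, draw $Z\sim M$ and an independent $U'\sim\mathrm{Unif}[0,1]$. Then $I_\theta=\mathbf 1\{U'\le\pi_\theta(Z)\}$ is $\mathrm{Ber}(u)$.

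For $\beta\in[0,1]$, tilt this law by $\exp\{\alpha\beta I_\theta-\Lambda_u(\beta)\}$. At $\beta=1$ the marginal density of $Z$ is $q_\theta$, and this defines $P_\theta$. The divergence of the tilted law from $P_0$ is $\beta\Lambda_u'(\beta)-\Lambda_u(\beta)$.

By Lemma 8, $\Lambda_u(1)-(1+s)\Lambda_u(\lambda)\le E_\alpha(s)$, with equality at $s=0$. Differentiating at zero gives $\Lambda_u'(1)-\Lambda_u(1)\le C_\alpha$, which is the first bound.

If this divergence is at most $R$, let $\tilde P_\theta=P_\theta$ at this step. Otherwise use the tilt $\beta\in(0,1)$ whose divergence equals $R$. With $s=1/\beta-1$,
$$D_{\rm KL}(\tilde P_\theta\|P_\theta)=\Lambda_u(1)-\Lambda_u(\beta)-(1-\beta)\Lambda_u'(\beta)=\Lambda_u(1)-(1+s)\Lambda_u(\beta)-sR\le E^*_\alpha(R).$$
Each one-step log-likelihood ratio has conditional range at most $\alpha$. The final claim is therefore the Azuma–Hoeffding inequality. ∎

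*Proof of Theorem 1.*

**The Lower Bound.** Let $\Theta_0$ be a maximal set with pairwise distances above $2\Delta$, so that $|\Theta_0|\ge N(2\Delta)$. The events $A_\theta=\{\rho(\hat\theta,\theta)\le\Delta\}$ are disjoint. Hence some $\theta$ has $P_0(A_\theta)\le1/N(2\Delta)$. Lemma 7 with $x=1$ gives
$$1-2e^{-2}\le e^{nR+\alpha\sqrt n}P_0(A_\theta)+e^{nE^*_\alpha(R)+\alpha\sqrt n}P_\theta(A_\theta^c).$$
The first term on the right is at most $1/2$, and (2) follows. If $R\ge C_\alpha$, the first pair in the lemma gives $P_\theta(A_\theta)\le e^{-2}+1/2<2/3$.

**The Single-Scale Upper Bound.** We use Gallager's argument. A user's label is the nearest point of a minimal $\Delta$-cover. Each query includes every label independently with probability $p$, and we estimate by maximum likelihood.

Let $L_y$ be the product of the densities (8) for label $y$. When the seeds are drawn from $M$, the $L_y$ are independent and $(\mathbb EL_y^\lambda)^{1+s}=e^{-nE}$, by Lemma 8. Since $s\le1$, Jensen's inequality bounds the probability of a wrong label by
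$$\mathbb E\Big[L_y\Big\{\sum_{y'\ne y}(L_{y'}/L_y)^\lambda\Big\}^s\Big]=\mathbb E[L_y^\lambda]\ \mathbb E\Big[\Big(\sum_{y'\ne y}L_{y'}^\lambda\Big)^s\Big]\le N(\Delta)^se^{-nE}.$$

**The Simultaneous Upper Bound.** Put $\Delta_k=2^{-k}\operatorname{diam}\Theta$ and $\Delta_\infty=0$. For integers $0\le j\le\lceil nE/s\rceil$, let $k(j)=\sup\{k\ge0:N(\Delta_k)\le e^j\}$. This is infinite only if $|\Theta|\le e^j$. Let $k_1<\dots<k_I$ be the distinct values of $k(j)$, so that $I=O(n)$. Let $\mathcal N_i$ be a minimal $\Delta_{k_i}$-cover.

Let $\pi_I(\theta)$ be the point of $\mathcal N_I$ nearest to $\theta$. Let $\pi_i(\theta)$ be the point of $\mathcal N_i$ nearest to $\pi_{i+1}(\theta)$. Then $\rho(\theta,\pi_i(\theta))\le2\Delta_{k_i}$. Order the covers successively so that each map $\mathcal N_{i+1}\to\mathcal N_i$ is non-decreasing, and set
$$y(\theta)=\frac1I\sum_{i=1}^I\frac{\operatorname{rank}\pi_i(\theta)}{|\mathcal N_i|}\in[0,1].$$
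For two parameters, all non-zero rank differences have the same sign. Thus $\pi_i(\theta)\neq\pi_i(\theta')$ implies $|y(\theta)-y(\theta')|\ge1/(I|\mathcal N_i|)$.

Apply Proposition 6 to $y(\theta)$ with $d=1$ and $\eta=0$, obtaining $\hat y$. Choose $\hat\theta$ with $y(\hat\theta)$ nearest to $\hat y$. Markov's inequality gives
$$\mathbb P\{\rho(\hat\theta,\theta)>4\Delta_{k_i}\}\le\mathbb P\{|\hat y-y(\theta)|\ge1/(2I|\mathcal N_i|)\}\le(2I|\mathcal N_i|)^se^{-nE+Cr_n}.$$
Now fix $\Delta$. If $\log N(\Delta)>nE/s$, then (4) is trivial. Otherwise take $k_i=k(\lceil\log N(\Delta)\rceil)$. Then $|\mathcal N_i|\le eN(\Delta)$ and $\Delta_{k_i}<2\Delta$, which proves (4). ∎

*Proof of Corollary 2.* Let $s=r/D$, and define $\Delta_*$ by $\Delta_*^r=e^{-nE}$. For each $\zeta>0$, we have $N(\Delta/8)^s\lesssim\Delta^{-r-\zeta}$ on $(0,\operatorname{diam}\Theta]$. Integrating (4) gives
$$\mathcal R_{n,\infty,\alpha}\lesssim\Delta_*^r+e^{-nE+Cr_n}\Delta_*^{-\zeta}.$$
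As $\zeta$ is arbitrary, the risk is at most $e^{-nE+o(n)}$.

For the lower bound, let $R=E_\alpha'(s)>0$. Concavity gives $E^*_\alpha(R)=E-sR$. There is $\Delta=e^{-nR/D+o(n)}$ with $N(2\Delta)\ge2e^{nR+\alpha\sqrt n}$. Since $E^*_\alpha$ is non-increasing, (2) gives
$$\mathcal R_{n,\infty,\alpha}\ge\tfrac15\Delta^re^{-n(E-sR)-\alpha\sqrt n}=e^{-nE+o(n)}.\qquad∎$$

*Proof of Corollary 3.* Let $\Delta_n=\{A/(nC_\alpha)\}^\beta$ and fix $\zeta\in(0,1/2)$. The limit of $n^{-1}\log N((1+\zeta)\Delta_n)$ is below $C_\alpha=E_\alpha'(0)$. For a small fixed $s$, the bound (3) at this radius therefore decays exponentially. So the risk is at most $\{1+o(1)\}(1+\zeta)^r\Delta_n^r$.

Conversely, suppose that $A_\theta=\{\rho(\hat\theta,\theta)\le(1-2\zeta)\Delta_n\}$ has probability at least $\zeta$ under every $\theta$. Let $\Theta_0$ be a minimal $\zeta\Delta_n$-cover, so that $\log|\Theta_0|=O(n)$. Lemma 7, with $e^{-2x^2}=\zeta/2$, gives $P_0(A_\theta)\ge\pi$ for all $\theta\in\Theta_0$, where $\pi=e^{-nC_\alpha-O(\sqrt n)}$.

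Draw $\lfloor\pi^{-1}\log|\Theta_0|\rfloor+1$ independent copies of $\hat\theta$ under $P_0$. By a union bound, with positive probability they cover $\Theta_0$ at radius $(1-2\zeta)\Delta_n$. Hence $\log N((1-\zeta)\Delta_n)\le nC_\alpha+O(\sqrt n)$, which is false for large $n$. The risk is thus eventually at least $(1-\zeta)(1-2\zeta)^r\Delta_n^r$. Let $\zeta\to0$. ∎

## B Proof of User-Level Upper Bounds

### B.1 Proof of Proposition 6

Let $\mathbb E_0$ denote expectation when every seed is drawn from its law $M$, without the tilt (8). Under this law the candidates do not depend on the data or on $U$.

**Step 1: The Algorithm Is Well Defined.** We have $1\le\max g_v\le H_v\le e^{tb}$. A piece on which $g_v=c$ has length at most $1/(c\vee1)\le2^{-dl}$, so it yields at most two children. A candidate therefore has at most $\max\{1,4k_v\}$ children, and the list never has more than $2+4n\le6n$ members.

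Children cover their parent, and inactive cubes have side less than $\tau/(6n)<1/(6n)$. Thus there is always an active candidate, and there is always a pair.

An inactive candidate receives weight only from pair terms. Its weight is at most $1-\nu\le1-\gamma_0$, so it is never refined. Its only child has a side longer by $2\omega$ and is again inactive.

The groups in a test exist. Either one weight lies in $[\gamma_0,1-\gamma_0]$, or all weights are below $\gamma_0$. In the second case we add them until the total lies in $[\gamma_0,2\gamma_0)$.

In a refinement, $u_\sigma\in(0,1)$. This is clear in case (B), and in case (A) it follows from $p\in[1/3,1/2]$ and $\delta\le1/3$. Given $\sigma$, each point of the circle lies in $I$ with probability $u_\sigma$. Since $\mathbb E_0u_\sigma=p$, every label has inclusion probability $p$. All queries are therefore set queries, and the mechanism is $\alpha$-LDP.

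**Step 2: Likelihoods.** First suppose that $y_i+U=x_0\in[0,2]^d$ for every user. Let $L(x_0)$ be the resulting product of the densities (8). We claim that, after each block, some candidate satisfies
$$L(x_0)\le f_v\quad\text{and}\quad x_0+[-\omega/2,\omega/2]^d\subseteq B_v.\tag{10}$$
This holds initially. If it holds before a block, the rounded point $x$ selects a candidate $v$ of height at least $L(x_0)$. By the update rules, the block multiplies the likelihood by $m_vg_v(\iota_v(x))^{1+s}$. The piece and dyadic interval containing $\iota_v(x)$ therefore give a child of sufficient height. Its cube contains $x+[-\omega,\omega]^d$, which proves (10).

Now consider the actual users, and put $x_0=\theta+U$. In a given block they all round to the same point as $x_0$, unless some co-ordinate of $x_0$ is within $\eta$ of a rounding boundary. In each co-ordinate, boundaries from different blocks are at least $3\eta$ apart. So at most $d$ blocks are exceptional. The actual likelihood is consequently at most $e^{d\alpha b}L(\theta+U)$.

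**Step 3: From Scores to Risk.** By induction and the definition of activity, every sub-cube chosen in the splitting step has side at least $\omega$. Extending it at most triples its side. A child of $v$ arising from the value $c$ therefore has volume between $|B_v|/H_v$ and $6^d|B_v|/(c\vee1)$. Hence, for every final candidate $v$ and each of its ancestors $a$,
$$f_v|B_v|^{1+s}\le6^{d(1+s)(J+1)}V_v,\qquad |B_a|^s\le|B_v|^sh_v/h_a.\tag{11}$$

Let $v\ne\hat v$, and let $a$ be their last common ancestor. For this purpose, give the two initial candidates a parent with the same cube and with $h=1$. Every point of $B_v$ is within $(2J+1)|B_a|^{1/d}$ of $\hat x$. Also $h_{v\hat v}\le h_ae^{\alpha b}$, and the choice of $\hat v$ gives $V_vh_v/h_{v\hat v}\le W$. By (11),
$$f_v\int_{B_v}\|\hat x-x\|_\infty^{sd}\,dx\le(2J+1)^{sd}f_v|B_v|^{1+s}\frac{h_v}{h_a}\le e^{C\sqrt n}W.$$
If $\hat v$ is active, its own integral is at most $e^{C\sqrt n}S$. If it is inactive, all its points are within $\tau$ of $\hat x$.

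The variable $\theta+U$ has density at most one on $[0,2]^d$, and the final projection does not increase the error. By Step 2, the expectation in the proposition is at most $e^{C\sqrt n}\,\mathbb E_0\max\{S,W\}$, evaluated at the final list. It remains to prove that
$$\mathbb E_0\max\{S,W\}\le e^{-nE+Cr_n}.\tag{12}$$

**Step 4: One Query.** Let $\varrho_v$ be the factor by which a query multiplies $m_v$. The numbers $\log\varrho_v$ lie in a common interval of length $\alpha$ that contains zero. Lemma 9(i) shows that a test satisfies
$$\mathbb E_0\prod_v\varrho_v^{w_v}\le\frac{\cosh\{(1/2-\gamma_0)\alpha\}}{\cosh(\alpha/2)}\le e^{-E}.\tag{13}$$

For a refinement, put $X=(\sigma-p)a_\lambda/(1+pa_\lambda)$. By Lemma 8, the leader's factor is $e^{-E}(1-\delta X)^{1+s}$, and every other factor is $e^{-E}(1+X)^{1+s}$. Thus
$$\mathbb E_0\prod_v\varrho_v^{w_v}=e^{-E}\,\Gamma,\qquad\Gamma=\mathbb E\big[(1+X)^{\gamma(1+s)}(1-\delta X)^{(1-\gamma)(1+s)}\big].\tag{14}$$

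We also use Hoeffding's lemma in the following form. If $(\pi_i)$ is a probability vector and the numbers $\log z_i$ lie in an interval of length $\ell$, then
$$\Big(\sum_i\pi_iz_i^\xi\Big)^{1/\xi}\le e^{\xi\ell^2/8}\prod_iz_i^{\pi_i}.\tag{15}$$
In the next two steps, $\Sigma_1$ and $\Sigma_2$ are the sums of the $\xi$-th powers of the single and pair terms. We condition on the list at the start of a block, and use primes for the scores after splitting.

**Step 5: Proof of (12) in Case (A).** Put $\kappa(x)=x(1+x)t^2/8$, and within the block define
$$\Pi=\Sigma_1^{(1-q)/\xi}\,\Sigma_2^{q/\xi}\exp\Big\{\kappa(qs/2)\sum_vk_v\Big\}.$$
In a refinement we have $\gamma\ge q/2$, since no candidate receives more than half the pair mass. Lemma 9(ii) gives $\Gamma\le e^{-\kappa(\gamma s)}\le e^{-\kappa(qs/2)}$. By (13)–(15), each query multiplies $\Pi$ by at most $e^{-E+\xi\alpha^2/8}$ in conditional expectation. There are at most $(6n)^2$ terms, so at the end of the block
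$$\mathbb E_0\Pi\le(6n)^{2/\xi}e^{-bE+b\xi\alpha^2/8}S^{1-q}W^q.\tag{16}$$

Define
$$S^+=\max_{v\text{ active}}V_vm_v,\qquad W^+=\max_{v\ne v'}W_{vv'}(m_vm_{v'})^{1/2}(H_vH_{v'})^{s/2}.$$
Two siblings have pair score $V_vm_v$, where their parent $v$ is active. Hence $S'\le S^+$ and $W'\le\max\{S^+,W^+\}$.

Within a block, the weights, the leaders, the arc masses and all $m_v,k_v$ depend only on the bits $\sigma$. Given these bits, the arc processes of different candidates are independent. Lemma 10 with $x=qs/2\le1$ gives
$$\mathbb E_0[H_v^{qs/2}\mid\text{bits}]\le ne^\alpha e^{k_v\kappa(qs/2)}.$$
Bound the maximum of $(H_vH_{v'})^{qs/2}$ by the sum over pairs, and use (16). This yields
$$\mathbb E_0[(S^+)^{1-q}(W^+)^q]\le(6n^2e^\alpha)^2\,\mathbb E_0\Pi\le S^{1-q}W^qe^{-bE+Cn^{1/4}\log n}.\tag{17}$$

To combine the blocks, let
$$\Psi(S,W)=\max_{0\le y\le1}S^{1-y}W^ye^{-n^{3/4}y^2/2}=S\,e^{\phi(\log(W/S))}.$$
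The maximiser is $y=q$. The derivative $\phi'(z)=\min\{1,\max(0,n^{-3/4}z)\}$ is $n^{-3/4}$-Lipschitz. The function $\Psi$ is non-decreasing in both arguments and equals $S$ when $W\le S$. Therefore $\Psi(S',W')\le\Psi(S^+,W^+)$.

The quantities $\log(W^+/S^+)$ and $\log(W/S)$ differ by at most $3\alpha b$. Taylor's theorem gives
$$\Psi(S^+,W^+)\le\Psi(S,W)\Big(\frac{S^+}S\Big)^{1-q}\Big(\frac{W^+}W\Big)^q\exp\Big(\frac{9\alpha^2b^2}{2n^{3/4}}\Big).$$
By (17), each block multiplies $\Psi$ by at most $e^{-bE+Cn^{1/4}\log n}$ in conditional expectation. Initially $\Psi=1$. We have $J=O(\sqrt n)$, $Jb\ge n-b$ and $\max\{S,W\}\le e^{n^{3/4}/2}\Psi$, so (12) follows.

**Step 6: Proof of (12) in Case (B).** Here let $\Pi=(\Sigma_1+K\Sigma_2)^{1/\xi}$. Since $\nu\le1/2$, the expression (9) is the smaller of the two possible assignments of the exponents $\nu$ and $1-\nu$. We may therefore bound an updated pair term by keeping its old assignment.

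We claim that, in a refinement, the leader $v$ is the heavier member of each of its pairs. Suppose not. Since $h_v\ge h_{vv'}$, some pair term is then at least the single term of $v$. That single term has mass at most $1/(K+1)$. Every other term passes at least a fraction $\nu$ of its mass to candidates other than $v$. Hence $\gamma\ge\nu K/(K+1)=s=\gamma_0$, a contradiction.

It follows that the pairs containing $v$ have total mass at most $\gamma/(1-\nu)$. Increasing $k_v$ multiplies each of their terms by at most $e^{\nu\mu\alpha}$. By (14), (15) and Lemma 9(iii), a refinement multiplies $\Pi$ in conditional expectation by at most
$$e^{-E+\xi\alpha^2/2}\,\Gamma\exp\Big(\frac{\gamma\nu\mu\alpha}{1-\nu}\Big)\le e^{-E+\xi\alpha^2/2}.$$
The same bound holds for a test, by (13).

At the start of the block, $\Pi\le(36Kn^2)^{1/\xi}\max\{S,W\}$. At its end, $\max\{S',W'\}\le\Pi$, because the pair score of two siblings equals their parent's single term. Thus
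$$\mathbb E_0\max\{S',W'\}\le e^{-bE+Cn^{1/4}\log n}\max\{S,W\}.$$
Iterating over the blocks proves (12). ∎

### B.2 Proof of Theorem 4 Upper Bound

It suffices to treat the $\ell_\infty$-ball, rescaled to $[0,1]^d$. Take $s=2/d$ and $\eta=n/\sqrt T$, and let $y_i$ be the sample mean of user $i$. When $T=\infty$, take $\eta=0$ and $y_i=\theta$.

By Hoeffding's inequality, all the $y_i$ are within $\eta$ of $\theta$, except with probability at most $2dne^{-2n^2}$. Applying Proposition 6 conditionally on the data gives
$$\mathcal R_{n,T,\alpha}\lesssim e^{C\sqrt n}/T+e^{-nE+Cr_n}.$$
This is the upper bound in (6).

For (7) we may assume that $n$ is large. Apply the same procedure to the first $\lceil(1-\zeta/2)n\rceil$ users. It produces $\tilde\theta$ such that, for a known $\tau=e^{O(\sqrt n)}/\sqrt T$,
$$\mathbb E\big[\|\tilde\theta-\theta\|_\infty^2\mathbf 1\{\|\tilde\theta-\theta\|_\infty>\tau\}\big]\le T^{-1}e^{-\zeta nE/2+o(n)}.\tag{18}$$
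We finish by voting and clipping, as in Girgis et al. (2022) and KBY. Assign two new groups, each of size of order $n$, to each co-ordinate $l$. Put $\Delta=\{\log(n)/T\}^{1/2}\le\tau$.

Consider the $e^{O(\sqrt n)}$ points of $\tilde\theta_l+\Delta\mathbb Z$ within $\tau+\Delta$ of $\tilde\theta_l$. Each user in the first group marks those within $2\Delta$ of $y_{i,l}$. There are at most five, so applying randomised response at level $\alpha/10$ to every indicator is $\alpha$-LDP. Let $z$ be the point with the most votes.

Suppose that $|\tilde\theta_l-\theta_l|\le\tau$. The point nearest $\theta_l$ is marked with probability at least $1-2n^{-2}$. Any point further than $3\Delta$ from $\theta_l$ is marked with probability at most $2n^{-2}$. Hoeffding's inequality and a union bound give $|z-\theta_l|\le3\Delta$, except with probability $e^{-cn}$ for some $c>0$.

Users in the second group clip $y_{i,l}$ to $[z-4\Delta,z+4\Delta]$ and add Laplace noise of scale $8\Delta/\alpha$. We average their reports. The conditional variance is $O(\Delta^2/n)$. If $|z-\theta_l|\le3\Delta$, the conditional bias is at most
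$$\int_\Delta^\infty2e^{-2Tx^2}dx\le\Delta/n^2.$$
In every case it is at most $|\tilde\theta_l-\theta_l|+6\tau$. With (18), the risk is
$$O\big(\Delta^2/n+\tau^2e^{-cn}+T^{-1}e^{-\zeta nE/2+o(n)}\big)=O\{\log(n)/(nT)\}.\qquad∎$$

## C Proof of User-Level Lower Bounds

### C.1 Proof of Theorem 4 Lower Bound

For both parameter spaces, $N(2\Delta)\ge(2\Delta)^{-d}$. Take $s=2/d$ and $R=E'_\alpha(s)$, and define $\Delta$ by $(2\Delta)^{-d}=2e^{nR+\alpha\sqrt n}$. As in Corollary 2, (2) gives $\mathcal R_{n,T,\alpha}\ge e^{-nE-C\sqrt n}$ for every $T$.

For finite $T$, consider the two distributions on $\{\pm e_1\}$ with means $\pm e_1/(4\sqrt{nT})$, where $e_1$ is the first basis vector. Their $nT$-fold products have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $\mathcal R_{n,T,\alpha}\gtrsim1/(nT)$, even without privacy. ∎

### C.2 Proof of Theorem 5

Let $s=2/d$. In part (i), the pair $(\alpha,s)$ is admissible for large $d$, with $\varepsilon/2$ in place of $\varepsilon$. Theorem 4 then applies.

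For part (ii), we show that the conclusion holds whenever
$$E>(1-E/\alpha)(\alpha-E/s),\tag{19}$$
and then verify (19).

**Step 1: Construction.** By (19), there are $u\in(0,E/\alpha)$ and $R_0\in(0,E/s)$ with $(1-u)(\alpha-R_0)<E$. Put $k=\lfloor un\rfloor$, $m=n-k$ and $R=E'_\alpha(s)$.

Choose a set $\Theta_1\subset[0,d^{-1/2}]^d$ of
$$N_1=\lceil10\exp(mR_0+kR+\alpha\sqrt n)\rceil$$
points, with pairwise distances $\gtrsim N_1^{-1/d}$. Let $\theta_*=-e_1$, which is at distance at least one from $\Theta_1$.

Apply Lemma 7 to $\Theta_1\cup\{\theta_*\}$. The one-step likelihood ratios between parameters remain bounded by $e^\alpha$ after augmentation. Draw $\theta$ uniformly from $\Theta_1$, and let $\bar P$ be the mixture of the $P_\theta$. A superscript $m$ denotes the law of the first $m$ messages. Consider the event
$$G=\{dP_\theta^m/d\bar P^m\ge e^{mR_0}\}$$
under the joint law of $\theta$ and these messages.

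**Step 2: The Case $\mathbb P(G)\ge1/2$.** Privacy gives $dP^m_\theta/dP^m_{\theta_*}\le e^{\alpha m}$. Hence the set $B=\{d\bar P^m/dP_{\theta_*}^m\le e^{m(\alpha-R_0)}\}$ has $\bar P^m(B)\ge1/2$.

Let $F$ be the restriction of $\bar P^m$ to $B$, continued for the last $k$ users by the kernels of $P_{\theta_*}$. Its mass is at least $1/2$, and
$$P_{\theta_*}\ge e^{-m(\alpha-R_0)}F,\qquad\bar P\ge e^{-\alpha k}F.$$
Either $\{\|\hat\theta-\theta_*\|_2\le1/2\}$ or its complement has $F$-mass at least $1/4$. The maximum risk is therefore at least
$$\tfrac1{16}\min\{e^{-m(\alpha-R_0)},\,e^{-\alpha k}\}.$$

**Step 3: The Case $\mathbb P(G)<1/2$.** Continue $P_\theta^m$ by the kernels of $\tilde P_\theta$. Continue $\bar P^m$ by the kernels of $P_0$, and call this law $F_0$. Let $A_\theta$ be the event that $\theta$ is the point of $\Theta_1$ nearest to $\hat\theta$, with a fixed rule for ties. Applying Lemma 7 to the last $k$ steps and averaging over $\theta$ gives
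$$\frac12-2e^{-2}\le\frac1{N_1}\sum_{\theta\in\Theta_1}\Big\{e^{mR_0+kR+\alpha\sqrt n}F_0(A_\theta)+e^{k(E-sR)+\alpha\sqrt n}P_\theta(A_\theta^c)\Big\}.$$
The left-hand side exceeds $1/5$, and the first terms on the right contribute at most $1/10$. The maximum risk is therefore at least a constant times
$$N_1^{-s}e^{-k(E-sR)-\alpha\sqrt n}=e^{-msR_0-kE-O(\sqrt n)}.$$

Combining the two cases,
$$\limsup_n-n^{-1}\log\mathcal R_{n,\infty,\alpha}\le\max\{(1-u)(\alpha-R_0),\ u\alpha,\ (1-u)sR_0+uE\}<E.$$

**Step 4: Verifying (19).** In both stated ranges we have $e^{-\lambda\alpha}\le s$. Evaluate the maximand in Lemma 8(i) at $e^{-\lambda\alpha}/s$. This gives
$$E\ge\mu\alpha-\log(1+s)-s\log(1+1/s).$$
Since also $E\le\mu\alpha$, we can write $E/\alpha=\mu-sz$ with $0\le z\le\{1+\log(1+1/s)\}/\alpha$. Condition (19) becomes
$$\mu^2>z(\lambda+s+s\mu+sz).$$
For fixed $s$, this holds when $\alpha$ is large. If $d\to\infty$ and $\alpha\ge(1+\varepsilon)s^{-2}\log d$, the left-hand side is $\{1+o(1)\}s^2$. The right-hand side is at most $\{1+o(1)\}s^2/(1+\varepsilon)$, uniformly in $\alpha$. ∎

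## D Auxiliary Technical Details

**Lemma 8.** *Let $\alpha,s>0$.*

*(i) $E_\alpha(s)=\max_{0\le u\le1}\{\Lambda_u(1)-(1+s)\Lambda_u(\lambda)\}$, and the maximiser is $p$.*

*(ii) $1/2-\alpha/6\le p\le1/2$ and $(1-e^{-\mu\alpha/2})/s\le pa_\lambda\le1/s$.*

*(iii) $E_\alpha$ is strictly concave with positive derivative. Also $E_\alpha(s)\le\mu\min\{\alpha,\alpha^2/8\}$ and $C_\alpha\le\alpha\tanh(\alpha/4)$.*

*Proof.* The function $\psi$ is the cumulant generating function of $\mathrm{Unif}[-1/2,1/2]$, and $\psi(x)=\sum_{k\ge1}\log\{1+x^2/(4\pi^2k^2)\}$. Hence $\psi'(0)=0$ and $0\le\psi''\le1/12$.

The identity $1/(e^x-1)=1/x-1/2+\psi'(x)$ gives
$$\tfrac12-p=\psi'(\alpha)+\{\psi'(\alpha)-\psi'(\lambda\alpha)\}/s\in[0,\alpha/6].$$
The identity $e^x-1=xe^{x/2+\psi(x)}$ gives
$$spa_\lambda=1-e^{-\mu\alpha/2+\psi(\lambda\alpha)-\psi(\alpha)}.$$
These prove (ii).

The derivative of the maximand in (i) has the sign of $a_1-(1+s)a_\lambda-sua_1a_\lambda$, so the maximiser is $p$. We have
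$$1+pa_1=\frac{a_1-a_\lambda}{sa_\lambda},\qquad1+pa_\lambda=\frac{a_1-a_\lambda}{\mu a_1},\qquad a_1-a_\lambda=e^{\lambda\alpha}a_\mu.$$
Substituting $a_x=\alpha xe^{\alpha x/2+\psi(\alpha x)}$ yields (1).

For (iii), write $E_\alpha(s)=(1+s)G(1/(1+s))$, where
$$G(x)=\psi(\alpha)-x\psi(\alpha x)-(1-x)\psi(\alpha(1-x)).$$
The function $G$ is strictly concave, so its perspective $E_\alpha$ is too. As $E_\alpha\ge0$ on $[0,\infty)$, its derivative is positive.

The bounds on $E_\alpha(s)$ follow from (i), using $\Lambda_u(0)=0$, $0\le\Lambda_u'\le\alpha$ and $\Lambda_u''\le\alpha^2/4$. In particular $C_\alpha\le\alpha^2/8$, which is at most $\alpha\tanh(\alpha/4)$ for $\alpha\le7$. For $\alpha\ge7$,
$$C_\alpha\le\alpha-\log\alpha\le\alpha-2\alpha e^{-\alpha/2}\le\alpha\tanh(\alpha/4).\qquad∎$$

**Lemma 9.** *There is $s_\varepsilon\in(0,1/4]$ such that the following hold for admissible $(\alpha,s)$ and $0\le\gamma<\gamma_0$, with $\Gamma$ as in (14).*

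*(i) $\log\cosh(\alpha/2)-\log\cosh\{(1/2-\gamma_0)\alpha\}\ge E$.*

*(ii) In case (A), $\log\Gamma\le-\kappa(\gamma s)$.*

*(iii) In case (B), $\log\Gamma\le-\gamma\nu\mu\alpha/(1-\nu)$.*

*Proof.* **Part (i).** The left-hand side equals $\int_{(1/2-\gamma_0)\alpha}^{\alpha/2}\tanh x\,dx$. In case (A), use $\tanh x\ge11x/12$ on $[0,1/2]$. The integral is then at least $11\alpha^2/128\ge\alpha^2/12\ge E$. In case (B), it is at least $s\alpha\tanh(\alpha/4)\ge sC_\alpha\ge E$.

**Part (ii).** Here $p\in[1/3,1/2]$, $\delta\le1/3$, $t\le\lambda$ and $\lambda\ge1/3$. Write $\Lambda=\Lambda_p(\lambda)$, so that $\Lambda\le t/2+t^2/8\le5t/8$. Since $1+X=e^{t\sigma-\Lambda}$, the two values of $X$ are
$$e^{-\Lambda}-1\qquad\text{and}\qquad e^{t-\Lambda}-1\le\frac{2(e^t-1)}{e^t+2}\le\frac{3t}4.$$

Let $\varphi(x)=-\gamma\log(1+x)-(1-\gamma)\log(1-\delta x)$, so that $\Gamma=\mathbb Ee^{-(1+s)\varphi(X)}$. Then $\varphi(0)=0$ and
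$$\varphi'(x)=\frac{\delta x}{(1+x)(1-\delta x)}.$$
For $-1<x\le3/4$, the denominator lies between $1$ and $1+x$. Hence $\varphi(x)$ lies between $\delta x^2/2$ and $\delta\{x-\log(1+x)\}$.

It follows that $0\le\varphi(X)\le9\delta t^2/32$. With the Cauchy–Schwarz inequality, it also follows that
$$\begin{aligned}\mathbb E\varphi(X)&\ge\frac\delta2\big\{(1-p)(1-e^{-\Lambda})^2+p(t-\Lambda)^2\big\}\\&\ge\frac\delta2p(1-p)\Big(t-\frac{\Lambda^2}2\Big)^2\ge\frac{\delta t^2}9\Big(1-\frac{2\lambda}5\Big).\end{aligned}$$

Put $G=(1+s)\delta t^2/8$. We have $(1+s)\delta t^2\le\lambda/3$ and $(9/32)^2/3\le1/36$. Hoeffding's lemma therefore gives
$$\log\Gamma\le G\Big\{-\frac89\Big(1-\frac{2\lambda}5\Big)+\frac\lambda{36}\Big\}.$$
On the other hand, $(1-\gamma)(1+2\gamma)\le9/8$ gives
$$\kappa(\gamma s)=G\mu(1-\gamma)(1+\gamma s)\le\tfrac98(1-\lambda)G.$$
Adding the two bounds, $\log\Gamma+\kappa(\gamma s)\le G(17/72-89\lambda/120)\le0$.

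**Part (iii).** Here $\delta=0$, $\alpha>1$ and $\nu\le(1+\varepsilon/2)s$. Each inequality below holds once $s_\varepsilon$ is small enough.

Suppose first that $s^2\alpha\le1/100$. Then $\nu\mu\alpha/(1-\nu)\le1/50$. Lemma 8 gives $pa_\lambda\ge0.45$ and $p\le1/2$. The total variation distance $v$ between $\mathrm{Ber}(p)$ and its tilt by $1+X$ thus satisfies
$$v=(1-p)\frac{pa_\lambda}{1+pa_\lambda}\ge0.15.$$
Le Cam's inequality gives $\{\mathbb E(1+X)^{1/2}\}^2\le1-v^2$. As $\gamma(1+s)\le1/2$, Jensen's inequality yields
$$\log\Gamma\le\gamma(1+s)\log(1-v^2)\le-\gamma/50.$$

Suppose next that $s^2\alpha>1/100$. Lemma 8 gives $\Lambda_p(\lambda)\ge\log\{1/(2s)\}$ and
$$\Lambda_p(s)/s\le e^{s\alpha}/(s^2a_\lambda)\le1/4.$$
Since $\Lambda_p$ is convex and $\gamma<s$,
$$\log\Gamma=\Lambda_p(\gamma)-\gamma(1+s)\Lambda_p(\lambda)\le-\gamma\{\log(1/s)-1\}.$$
Finally, admissibility gives
$$\frac{\nu\mu\alpha}{1-\nu}\le\frac{(1-\varepsilon/2)\log(1/s)}{1-2s}\le\log(1/s)-1.\qquad∎$$

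**Lemma 10.** *Let $k\ge1$, fix $u_1,\dots,u_k\in(0,1)$, and let $g_0\equiv1$ on the circle. At step $i$, draw $Y_i\sim g_{i-1}$, let $I_i$ be the half-open arc from $Y_i$ with $g_{i-1}$-mass $u_i$, and put $g_i=g_{i-1}e^{t\mathbf 1_{I_i}}/(1+u_ia_\lambda)$. Then, for $0\le x\le1$,*
$$\mathbb E(\max g_k)^x\le ke^te^{k\kappa(x)},\qquad\text{where }\kappa(x)=x(1+x)t^2/8.$$

*Proof.* Given the past, the update factor at any fixed point has the law of $e^{tB}/\mathbb Ee^{tB}$, where $B\sim\mathrm{Ber}(u_i)$. It is at most $e^t$ and has mean one, so its $x$-th moment is at most one.

The function $z\mapsto\log\mathbb Ee^{zB}-z^2/8$ is concave and vanishes at zero. The $(1+x)$-th moment of the factor is therefore at most $e^{\kappa(x)}$. Consequently,
$$\mathbb E\,g_{i-1}(Y_i)^x=\mathbb E\int g_{i-1}^{1+x}\le e^{(i-1)\kappa(x)}.$$
At the point $Y_i$, step $i$ contributes a factor of at most $e^t$, and later steps do not increase the $x$-th moment. Hence $\mathbb E\,g_k(Y_i)^x\le e^te^{k\kappa(x)}$.

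The value $g_k(y)$ increases with the number of arcs containing $y$. Moving backwards from $y$ to the nearest starting point leaves none of those arcs. So the maximum of $g_k$ is attained at some $Y_i$, and summing over $i$ completes the proof. ∎
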